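# Bounding the Over Hits of Safe Screening for Randomly Rescaled L₁-Regularized SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening never removes an active feature, but it may keep any number of inactive ones, called over hits. This paper bounds the over hits for an arbitrary data set whose $m$ features are multiplied by independent random factors of logarithmic scale $\sigma=O(1/\log m)$. Fix the regularization parameter of an L₁-regularized L₂-SVM, and let $k$ be the number of active features after rescaling. If the safe region has diameter at most $\varepsilon\sigma/(6\rho)$, where $\varepsilon\le1$ and $\rho$ is the largest feature norm, then with probability at least $1-2\eta$ there are at most $\varepsilon k+\log_2(1/\eta)$ over hits. Nothing is assumed about correlation, rank, or labels. The underlying inequality is sharp, and no data-independent rescaling of the same size allows essentially larger safe balls. Three consequences are proved for the rescaled problem. Its whole solution path can be screened with sets that exceed the active set only by a factor $1+\varepsilon$ and a logarithmic term. For integer data, the same algorithm safely screens the L₁-regularized L₁-SVM, with set sizes governed by the sparsity along a smoothing path. Finally, the expected number of changes of the L₂-SVM active set is bounded in terms of $1/\sigma$, the sparsity, and the length of the dual path.

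**Keywords:** Screening, sparse support vector machine, model selection, smoothed analysis.

## 1 Introduction

Model selection for a sparse support vector machine (SVM) requires solutions for many values of the regularization parameter $\lambda$. Safe screening [2, 3, 4] lowers this cost. It encloses the dual solution in a small region and removes every feature whose constraint is slack throughout that region. Zhao, Liu, and Cox [1] developed such a rule for the L₁-regularized L₂-SVM and left the L₁-SVM (hinge loss) to future work. They observed that when $k$ features are active, their rule keeps about $k+400$, even out of a million. Their speed-up rests on this observation, but their theory only shows that the $k$ active features are kept.

Existing theory does not bound the surplus in terms of $k$. Identification results [4, 5] show that all inactive features disappear once the region is small relative to the least slack, which can be arbitrarily close to zero. For $n$ samples and $m$ features, Clarkson's method [6] uses working sets of size $O(n^2)$, and the interior point method of [7] takes time $\tilde O(mn+n^{2.5})$ per linear program. Neither bound reflects that $k\ll n$. The Lasso path can have exponentially many pieces [8], and the smoothed bounds of [9, 10] are polynomial in $n$ and $m$, assume $n\ge m$, and add noise to every entry.

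Some assumption is unavoidable. If the data contain many near-copies of one active feature, every ball test keeps them all. This paper shows that a slight random rescaling of the features removes every such obstruction. Rescaling preserves zeros, correlations, and rank. It is equivalent to using random penalty weights, as in the randomized Lasso [11]. The main result states that a sufficiently small safe region then leaves at most $\varepsilon k$ over hits, plus a logarithmic term (Theorems 1 and 2). This gives a screening algorithm for the whole path (Theorem 3), an extension to the hinge loss on integer data (Theorem 4), and a bound on the number of models on the path (Theorem 5). Theorem 6 shows that the main result is tight. All these guarantees concern the rescaled problem and its sparsity.

The analysis is a smoothed analysis in the sense of [12]. Randomly perturbed constraint bounds are used in [13] to analyze the simplex method, with bounds that depend on the dimension. The proof of Theorem 1 adapts the random deletion argument of Clarkson and Shor [14] (see also [15]) and needs no bound on the sparsity of subproblems. For copies of a single feature, it reduces to a known property of exponential shifts [16].

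## 2 Randomly Rescaled L₁-Regularized SVM

Let $y\in\{-1,+1\}^n$ contain the labels. Let $g_1,\dots,g_m\in\mathbb R^n$, $m\ge2$, be the features multiplied entrywise by the labels, and let $\rho=\max_j\|g_j\|$. Unmarked norms are Euclidean. Fix $0<\eta<1/2$ and $0<\sigma\le 1/\log_2(m/\eta)$. The rescaled features are

$$f_j=c_jg_j,\qquad c_j=e^{\sigma Z_j},\tag{1}$$

where the $Z_j$ are independent and $\Pr(Z_j\ge z)=1/(1+e^z)$. For $a\ge0$,

$$\Pr(c_ja\ge1)=G(a):=\frac{a^{1/\sigma}}{1+a^{1/\sigma}}.\tag{2}$$

With probability at least $1-\eta$, all $c_j\le2$. The primal problem is

$$\min_{w,b}\ \sum_{i=1}^n\ell(\xi_i)+\lambda\|w\|_1,\qquad \xi=\max\Big(0,\ \mathbf 1-\sum_jw_jf_j-by\Big),\tag{3}$$

with $\ell(\xi)=\xi^2/2$ for the L₂-SVM and $\ell(\xi)=\xi$ for the L₁-SVM. It is the original problem with penalties $\lambda/c_j$. With probability at least $1-2\eta$, all $c_j$ lie between $(m/\eta)^{-\sigma}$ and $(m/\eta)^{\sigma}$. In that case, the weights $c_jw_j$ of a solution are optimal for the original objective up to a factor $(m/\eta)^{2\sigma}$.

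For the L₂-SVM, let $D=\{\theta\succeq0:y^\top\theta=0\}$. For the L₁-SVM, add the constraint $\theta\preceq\mathbf 1/\lambda$ to $D$. For a feature set $J$ and $s\ge0$, define

$$F_J=\{\theta\in D:|f_j^\top\theta|\le1\ \text{for } j\in J\},\qquad \theta_J(s)=\arg\min_{\theta\in F_J}\|\theta-s\mathbf 1\|.$$

The subscript is omitted when $J$ contains all features, and it is written $-j$ when only $j$ is missing. The dual solution of the L₂-SVM is $\theta(1/\lambda)=\xi/\lambda$ [1]. The dual of the L₁-SVM maximizes $\mathbf 1^\top\theta$ over $F$. In both models, $w_j\ne0$ requires $|f_j^\top\theta|=1$ at every dual solution.

A feature is *tight* at $s$ if $|f_j^\top\theta(s)|=1$. The number of tight features is denoted by $k(s)$.

**Proposition 1.** *Fix $s$ and let $B\subseteq J$. Then $\theta_B=\theta_J$ if either (a) $\theta_B\in F_J$, or (b) $B$ contains every $j\in J$ with $|f_j^\top\theta_J|=1$.*

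*Proof.* Case (a) holds because $F_J\subseteq F_B$. In case (b), the two sets coincide near $\theta_J$, and a local minimum of a convex problem is global. □

Proposition 1 implies that

$$j\text{ is tight at }s\iff c_j\,|g_j^\top\theta_{-j}(s)|\ge1.\tag{4}$$

Suppose that a tight feature $j$ has zero weight in some L₂-SVM solution. That solution is also optimal without $j$, so $\theta=\theta_{-j}$ and equality holds in Eq. (4). Since $c_j$ is independent of $\theta_{-j}$, this has probability zero for fixed $\lambda$. Thus $k(1/\lambda)$ is almost surely the number of active features.

The cost bounds use the quantity $A=\rho\sqrt n/\lambda$, which is assumed to be at least 1. Otherwise no original feature is active. For standardized features, $A=n/\lambda$ is the reciprocal of the regularization parameter per sample.

## 3 Safe Screening with Few Over Hits

An inactive feature survives a test on a small region only if it is nearly tight. The key is to compare the number of nearly tight features with the number of tight ones.

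### 3.1 Counting the Nearly Tight Features

Fix $s$ and $0<\delta<1$. Write $k=k(s)$, and let $N$ be the number of features with $1-\delta\le|f_j^\top\theta(s)|<1$. The next theorem does not require the special form in Eq. (1).

**Theorem 1.** *Let $f_1,\dots,f_m$ be independent random vectors. Assume that for some $q>0$, every $j$, and every fixed $\theta$,*

$$\Pr(|f_j^\top\theta|\ge1-\delta)\le(1+q)\Pr(|f_j^\top\theta|\ge1).\tag{5}$$

*Then, for every $0<p\le1$,*

$$\mathbb E\Big[p^{\,k}\Big(1+\frac{1-p}{q}\Big)^{N}\Big]\le1.\tag{6}$$

*In particular, $\mathbb EN\le q\,\mathbb Ek$. If $q\le1/2$, then $N\le2qk+\log_2(1/\eta)$ with probability at least $1-\eta$.*

*Proof.* For a feature set $J$, let $T(J)=\{j\in J:|f_j^\top\theta_J|=1\}$. For each $B$, including the empty set, let $E_B$ be the event $T(B)=B$. By Proposition 1, $T(J)=B$ holds exactly when $B\subseteq J$, the event $E_B$ occurs, and $|f_j^\top\theta_B|<1$ for every $j\in J\setminus B$.

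Both $E_B$ and $\theta_B$ depend only on the features in $B$. Conditionally on these features, define for $j\notin B$

$$\pi_j=\Pr(|f_j^\top\theta_B|\ge1),\qquad \nu_j=\Pr(1-\delta\le|f_j^\top\theta_B|<1).$$

Independence and Eq. (5) give $\nu_j\le q\pi_j$.

Form a random set $J$ by keeping each feature independently with probability $p$. A feature outside $B$ prevents $T(J)=B$ exactly when it is kept and $|f_j^\top\theta_B|\ge1$. This has conditional probability $p\pi_j$. Since $T(J)$ takes exactly one value,

$$1=\sum_B\mathbb E\Big[1_{E_B}\,p^{|B|}\prod_{j\notin B}(1-p\pi_j)\Big].\tag{7}$$

Now take all features and split according to their tight set. For any $z\ge1$,

$$\mathbb E[p^kz^N]=\sum_B\mathbb E\Big[1_{E_B}\,p^{|B|}\prod_{j\notin B}\big(1-\pi_j+(z-1)\nu_j\big)\Big].\tag{8}$$

When $z=1+(1-p)/q$, each factor in Eq. (8) is at most $1-p\pi_j$. Comparison with Eq. (7) proves Eq. (6).

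The left side of Eq. (6) is a polynomial in $p$ that equals 1 at $p=1$. Its derivative there, $\mathbb Ek-\mathbb EN/q$, must be nonnegative. Finally, let $q\le1/2$ and $p=1-q$. Markov's inequality gives $(1-q)^k2^N\le1/\eta$ with probability at least $1-\eta$. The last claim follows from $-\log_2(1-q)\le2q$. □

The tail bound compares $N$ with the sparsity $k$ of the same realization. The subproblems on the random set $J$ may have dense solutions without affecting it. The proof uses only Proposition 1, so it also applies to the Lasso and to sparse logistic regression.

Some distributions satisfy Eq. (5) without rescaling. For example, a centered multivariate $t$ vector with $d$ degrees of freedom and any scatter matrix satisfies it with $1+q=(1-\delta)^{-d}$. This follows from $\Pr(\chi_d\le ax)\le a^d\Pr(\chi_d\le x)$ for $a\ge1$.

### 3.2 Bounding the Over Hits

From now on, the features are given by Eq. (1). Fix $0<\varepsilon\le1$ and set

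$$\delta=\frac{\varepsilon\sigma}{3},\qquad r=\frac{\varepsilon\sigma}{6\rho}.\tag{9}$$

Eq. (2) gives $G(a/(1-\delta))\le(1-\delta)^{-1/\sigma}G(a)$. By Bernoulli's inequality,

$$(1-\delta)^{-1/\sigma}\le\frac1{1-\varepsilon/3}\le1+\frac\varepsilon2.$$

Therefore, Eq. (5) holds with $q=\varepsilon/2$, whatever the original data are.

**Theorem 2.** *Consider the rescaled L₂-SVM with $\lambda$ fixed in advance. Let $\mathcal K$ be any region of diameter at most $r$ that contains the dual solution. It may depend on the rescaled data in any way. With probability at least $1-2\eta$, the rule that keeps feature $j$ when $\sup_{\theta\in\mathcal K}|f_j^\top\theta|\ge1$ has at most*

$$\varepsilon k+\log_2(1/\eta)$$

*over hits, where $k$ is the number of active features.*

*Proof.* With probability at least $1-\eta$, all $\|f_j\|\le2\rho$. Every retained feature then satisfies $|f_j^\top\theta(1/\lambda)|\ge1-2\rho r=1-\delta$. Hence there are at most $N$ over hits, and Theorem 1 applies. □

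The region that [1] builds for $\lambda_2$ from the solution at $\lambda_1$ has diameter at most $\sqrt n\,(1/\lambda_2-1/\lambda_1)$. Theorem 2 therefore applies to that rule at every step of a fixed grid whose spacing in $1/\lambda$ is at most $r/\sqrt n$. It also applies to the duality gap balls of [4] once they are small enough. In addition, $\Pr(N\ge1)\le\varepsilon\,\mathbb Ek/2$. So the least slack, which governs the identification time in [5], is $\Omega(\eta\sigma/(1+\mathbb Ek))$ with probability at least $1-\eta$.

### 3.3 Constructing the Hyperballs

The number of small regions needed for model selection depends on the length of the dual path. The next lemma controls this length through a hyperball from the variational inequality family in [1, 3].

**Lemma 1.** *For $0<s<t$,*

$$\|\theta(t)-\theta(s)\|\le(t/s-1)\|\theta(s)\|.\tag{10}$$

*The path is $\sqrt n$-Lipschitz, and its length on $[s,t]$ is at most $\|\theta(t)\|\sqrt{\tfrac12\ln(t/s)}$.*

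*Proof.* Projection is nonexpansive, which gives the Lipschitz bound. Let $v=\theta(t)-\theta(s)$. The variational inequalities of the two projections are

$$(\mathbf 1-\theta(s)/s)^\top v\le0,\qquad(\mathbf 1-\theta(t)/t)^\top v\ge0.$$

Subtracting them gives $\|v\|^2\le(t/s-1)\,\theta(s)^\top v$, which proves Eq. (10). It also gives

$$\|\theta(t)\|^2-\|\theta(s)\|^2\ge\frac{t+s}{t-s}\|v\|^2\ge\frac{2\|v\|^2}{\ln(t/s)}.$$

Apply this inequality to each interval of a partition of $[s,t]$. The Cauchy–Schwarz inequality and two telescoping sums give the length bound. □

For the L₂-SVM, let $\Lambda$ be $\rho$ times the length of the path on $[0,1/\lambda]$. Using the Lipschitz bound on the whole interval, or only up to $s=1/(\rho\sqrt n)$, yields

$$\Lambda\le\min\Big\{A,\ 1+\rho\,\|\theta(1/\lambda)\|\sqrt{\tfrac12\ln A}\Big\}.\tag{11}$$

The second bound is useful when $m\gg n$. If the features span $\mathbb R^n$, then $\|\theta(1/\lambda)\|$ stays bounded as $\lambda\to0$.

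### 3.4 The Screening Algorithm

Let $Q=12A/(\varepsilon\sigma)$, so that $\sqrt n/(\lambda Q)=r/2$. Given an endpoint $S\ge1/\lambda$, define the grid

$$s_0=0,\qquad s_1=\frac1{\lambda Q},\qquad s_{i+1}=\min\{S,(1+1/Q)s_i\}.$$

It reaches $s_K=S$ with $K\le2+(Q+1)\ln(\lambda SQ)$, and it does not depend on the factors $c_j$. Algorithm 1 follows this grid. As in working set methods such as [17], it keeps the constraints that are close to a current dual point. It scans all features only when the solution has moved far from that point.

```
Input: features f_1, ..., f_m, grid s_0, ..., s_K, radius r.
Output: a retained set for each interval [s_i, s_{i+1}].
θ_0 = 0;
for i = 0, ..., K−1 do
    if i = 0 or ‖θ_i − center‖ ≥ r/2 then
        center = θ_i;
        U = { j : |f_jᵀ center| + r‖f_j‖ ≥ 1 };     // one pass
    end
    report U for [s_i, s_{i+1}];
    θ_{i+1} = θ_U(s_{i+1});                         // train on U only
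end
```
**Algorithm 1.** Screening along the dual path

**Theorem 3.** *Run Algorithm 1 on the rescaled L₂-SVM with $S=1/\lambda$ and exact training steps.*

1. *For every value of the factors $c_j$, each reported set contains all features that are tight anywhere in its interval. The sets are therefore safe for all regularization parameters in $[\lambda,\infty)$.*
2. *The algorithm makes at most $1+12\Lambda/(\varepsilon\sigma)$ passes and $K=O(Q\ln Q)$ training steps.*
3. *With probability at least $1-2\eta$, every set built at a grid point $s_i$ contains at most $(1+\varepsilon)k(s_i)+\log_2(K/\eta)$ features.*

*Proof.* On the whole path, $\|\theta(s)\|\le\sqrt n/\lambda$. Hence $\|\theta(s)-\theta(s_i)\|\le r/2$ for $s\in[s_i,s_{i+1}]$. This follows from the Lipschitz bound when $i=0$, and from Eq. (10) otherwise.

Assume inductively that $\theta_i=\theta(s_i)$. When $U$ is reported, $\theta_i$ is within $r/2$ of the center. So $\theta(s)$ is within $r$ of the center on the whole interval, and every tight feature belongs to $U$. Proposition 1(b) gives $\theta_U(s)=\theta(s)$ there. This completes the induction and proves the first claim.

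Between two passes, the path covers a length of at least $r/2$. This proves the second claim.

If all $c_j\le2$, every feature retained at $s_i$ has $|f_j^\top\theta(s_i)|\ge1-\delta$. Apply Theorem 1 with failure probability $\eta/K$ at each of the $K$ fixed points $s_0,\dots,s_{K-1}$. The union bound covers whichever points the algorithm selects for its passes. □

Safety in Theorem 3 is deterministic, and randomness affects only the cost. Any further parameter value in $[\lambda,\infty)$ costs one training step on a reported set and no additional pass.

For sparse data, the passes can be replaced by lazy coordinate updates, a standard device in interior point methods [7]. Let $\rho_1=\max_j\|g_j\|_1$ and $\tau=\varepsilon\sigma/(24\rho_1)$. Maintain a vector $\hat\theta$ and all scores $f_j^\top\hat\theta$. At each grid point, reset every coordinate of $\hat\theta$ that differs from $\theta_i$ by at least $\tau$. Retain $j$ when

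$$|f_j^\top\hat\theta|+\tau\|f_j\|_1+\tfrac r2\|f_j\|\ge1.$$

This test is safe on $[s_i,s_{i+1}]$. If all $c_j\le2$, a retained feature has slack at most $4\tau\rho_1+r\rho=\delta$ at $\theta_i$, so the size bound is unchanged.

Let $d_l$ be the number of nonzeros in sample $l$, and let $\mathrm{nnz}=\sum_ld_l$. A reset of coordinate $l$ costs $O(1+d_l)$, and that coordinate moves by at least $\tau$ between resets. By the Cauchy–Schwarz inequality, the total screening cost is

$$O\big(m+\mathrm{nnz}+nK+\sqrt n\,\|d\|\,\rho_1/(\lambda\varepsilon\sigma)\big).$$

When the samples have comparable lengths, the last term is the cost of $O(\rho_1/(\lambda\varepsilon\sigma))$ passes.

### 3.5 Screening for the L₁-Regularized L₁-SVM

The dual of the L₁-SVM is a linear program, so it lacks the strong convexity behind the usual safe balls. However, one of its solutions is the endpoint of the projection path. That the endpoint is reached at a finite $s$ is due to Mangasarian and Meyer [18]. The proof below bounds this value through the number of tight features.

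**Theorem 4.** *Assume that the $g_j$ have integer entries of magnitude at most $M\ge1$. Fix $\lambda$, and run Algorithm 1 with exact training steps, the set $D$ of the L₁-SVM, and $S=(nM)^n/\lambda$. Then the last reported set contains the support of every solution of the rescaled L₁-SVM. With $\kappa=k(S)+2$, the number of passes is at most*

$$2+Q\sqrt{\tfrac12\big(\kappa\ln(\kappa M)+\ln Q\big)}.$$

*The size bound in the third claim of Theorem 3 also holds.*

*Proof.* The box constraint gives $\|\theta(s)\|\le\sqrt n/\lambda$ for all $s$. So the safety argument and the size bound of Theorem 3 carry over.

Let $\theta^*$ be the maximizer of $\mathbf 1^\top\theta$ over $F$ that has the least norm. Its optimality conditions give $\theta^*=t\mathbf 1-v$, where $t\ge0$ and $v$ belongs to the normal cone of $F$ at $\theta^*$. This cone is generated by $\pm y$, by signed coordinate vectors, and by signed vectors $g_j$ of the $k^*$ features that are tight at $\theta^*$. All these generators are integral, since rescaling changes only the right-hand sides $1/c_j$.

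By Carathéodory's theorem, the representation can be chosen to use linearly independent vectors. Suppose that $t>0$, and delete the coordinates whose coordinate vectors are used. The other $h\le\min\{n,k^*+2\}$ vectors remain independent, so some $h$ coordinates form a nonsingular integer system. The entries of $\theta^*$ are at most $1/\lambda$, and Cramer's rule gives

$$t\le h!\,M^{h-1}/\lambda\le(hM)^h/\lambda.$$

The vector $\mathbf 1$ also belongs to the normal cone. For $s\ge t$, so does $s\mathbf 1-\theta^*=(s-t)\mathbf 1+v$, which means that $\theta(s)=\theta^*$. Consequently $\theta(S)=\theta^*$, $k^*=k(S)$, and the path is constant beyond $(\kappa M)^\kappa/\lambda$. Complementary slackness proves the claim about supports.

By Lemma 1, the path has length at most

$$\frac r2+\frac{\sqrt n}{\lambda}\sqrt{\tfrac12\ln\big((\kappa M)^\kappa Q\big)}.$$

Dividing by $r/2$ and adding the first pass gives the stated count. □

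No condition number or minimum slack enters Theorem 4. It has two limitations. It treats one value of $\lambda$ per run. Also, $k(s)$ is the sparsity for the hinge loss smoothed quadratically over a width $1/(\lambda s)$, and it can exceed the sparsity of the final solution.

### 3.6 Counting the Models on the Path

Return to the L₂-SVM. Let $C$ be the number of pairs $(j,s)$ with $s\le1/\lambda$ for which equality holds in Eq. (4). By continuity, the active set is constant between consecutive such values of $s$. So $C$ bounds the number of times that features enter or leave the model. Let $k_{\max}=\max_{s\le1/\lambda}k(s)$.

**Theorem 5.** *For the rescaled L₂-SVM on any data set,*

$$\mathbb EC\le\frac2\sigma\Big(1+\mathbb E\big[(2k_{\max}+2\ln A+1)\,\Lambda\big]\Big).$$

*Proof.* The proof counts level crossings, as is done for Gaussian noise in [10]. The area formula [19] states that for a Lipschitz function $a$ on an interval and a measurable $\phi\ge0$,

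$$\int\phi(x)\,\#\{s:a(s)=x\}\,dx=\int\phi(a(s))\,|a'(s)|\,ds.$$

Condition on all factors except $c_j$, and let $a(s)=|g_j^\top\theta_{-j}(s)|$. The variable $1/c_j$ has distribution function $G$. Therefore, the expected contribution of feature $j$ to $C$ is

$$\int_0^{1/\lambda}\frac{G(a)\,(1-G(a))}{\sigma a}\,|a'|\,ds,$$

where the integrand is zero when $a=0$.

By Eq. (4), $1-G(a(s))$ is the conditional probability that $j$ is not tight at $s$. On that event, $\theta=\theta_{-j}$ near $s$. Thus $a=|g_j^\top\theta|$ there, and $|a'|\le\rho\|\theta'\|$ almost everywhere. Separating the cases $a\ge1/2$ and $a<1/2$ gives $G(a)/a\le2G(a)+2^{1-1/\sigma}\le2G(a)+2/m$. Summing over $j$ leads to

$$\mathbb EC\le\frac{2\rho}{\sigma}\int_0^{1/\lambda}\mathbb E\big[(H(s)+1)\,\|\theta'(s)\|\big]\,ds,\qquad H(s)=\sum_{j\text{ not tight}}G(|g_j^\top\theta(s)|).\tag{12}$$

Repeat the computation in Eq. (8) with $p=1/2$ and with $e^{H/2}$ in place of $z^N$. The factor for feature $j$ becomes $(1-\pi_j)e^{\pi_j/2}$, which is at most $1-\pi_j/2$. Eq. (7) then gives $\mathbb E[2^{-k}e^{H/2}]\le1$, and hence $\mathbb E\,e^{(H-2k)/2}\le1$. Since $x\le e^{x/2}$ for all real $x$,

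$$H\le2k+2\ln A+A^{-1}e^{(H-2k)/2}.$$

Insert this bound into Eq. (12). Because $\|\theta'\|\le\sqrt n$, the exponential term contributes at most $(2/\sigma)\,\rho\sqrt n/(\lambda A)=2/\sigma$. The other terms give the stated expectation. □

Theorem 5 counts changes of the feature set, not changes of the set of support vectors. The proofs of Theorems 2, 3, and 5 also cover the Lasso: take $D=\mathbb R^n$, and replace $\mathbf 1$ by the response normalized to length $\sqrt n$. In that case, the dual path has at most $C+1$ linear pieces for parameters above $\lambda$.

## 4 Tightness Study

This section shows that the constant in Theorem 1 cannot be lowered, and that the order of the resolution in Theorem 2 cannot be improved by a different rescaling.

**Theorem 6.** *Consider the L₂-SVM with $\lambda=1$.*

*(a) Fix $q>0$ and $k\ge1$. Use the factors in Eq. (1) and the value $\delta$ given by $(1-\delta)^{-1/\sigma}=1+q$, so that Eq. (5) holds. There is a sequence of data sets on which the expected number of active features tends to $k$ and $\mathbb EN$ tends to $qk$.*

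*(b) Let $\Delta>0$ and $0<\delta<1$. Let the factors $c_j\in[1,e^\Delta]$ have any joint distribution that does not depend on the data, and put $h=\lceil2\Delta/\delta\rceil$. There is a data set that always has a solution with one active feature, while the expected number of features with $|f_j^\top\theta|\ge1-\delta$ is at least $\frac12\lfloor m^{1/h}\rfloor$.*

*Proof.* Take two samples with opposite labels and a group of features equal to $g=(1,1)$. Let $c^*$ be the largest factor in the group. If $c^*>1/2$, then $\theta=(1,1)/(2c^*)$ and $|f_j^\top\theta|=c_j/c^*$. One feature with the largest factor suffices for an optimal solution.

(a) Use $k$ such groups on disjoint pairs of samples, with $b$ features in each. The dual problem separates over the groups, because each pair satisfies the bias constraint on its own. The event $c^*\le1/2$ has probability at most $2^{-b}$ and contributes nothing in the limit $b\to\infty$.

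Let $u$ be the upper tail probability of the largest $Z_j$ in a group. It has density $b(1-u)^{b-1}$. Given $u$, each other feature of the group is nearly tight with probability $qu/(1+qu)$. Apart from the negligible event above, the expected number per group is

$$b(b-1)\int_0^1\frac{qu\,(1-u)^{b-1}}{1+qu}\,du\ \longrightarrow\ q.$$

(b) Let $b=\lfloor m^{1/h}\rfloor$, and order the indices uniformly at random. Let $x_i$ be the largest $\ln c_j$ among the first $b^i$ indices. Since $x_h-x_0\le\Delta$, some $i<h$ has $\mathbb E(x_{i+1}-x_i)\le\delta/2$.

Split the first $b^{i+1}$ indices into $b$ blocks of size $b^i$. By symmetry and Markov's inequality, the maximum in each block is within $\delta$ of $x_{i+1}$ with probability at least $1/2$. Hence some fixed set of $b^{i+1}$ indices contains, in expectation, at least $b/2$ factors with $c_j/c^*\ge e^{-\delta}\ge1-\delta$. Give these indices the feature $g$, and set all other features to zero. □

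In part (b), a ball of radius $\delta/\rho$ retains all the counted features even when it is centered at the exact solution. Keeping $O(1)$ features per active feature therefore requires $\delta=O(\Delta/\ln m)$. For fixed $\varepsilon$ and $\eta$, Eq. (9) attains this order, since the factors in Eq. (1) span a logarithmic range of at most $2\sigma\ln(m/\eta)$ with probability at least $1-2\eta$.

## 5 Conclusion

This paper proves that after a small random rescaling of the features, safe screening on a sufficiently small region keeps little more than the active set, on every data set. The proof rests on one sharp inequality between the numbers of tight and nearly tight constraints. The inequality also yields small retained sets along the whole L₂-SVM path, exact screening for the rescaled L₁-SVM on integer data, and a bound on the number of models on the path. These results do not apply to unperturbed data, where near-duplicate features rule out such guarantees for ball tests, and no experiments are reported. Two questions remain open: whether the factor $1/\sigma$ in Theorem 5 is necessary, and whether the whole L₁-SVM path can be screened at a cost comparable to that in Theorem 3.
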